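# A Fourth Moment Criterion for the Uncertainty of the Minimum Norm Solution under an Arbitrary Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The uncertainty of the minimum norm solution at a test point is governed by the distance of that point from the span of the training set. For ridge regression, the corresponding quantity determines the regret of the predictive normalized maximum likelihood (pNML) learner. Exact formulas for it are known for Gaussian-like features and are widely assumed for others. We determine when such a formula exists.

For every feature distribution in a Hilbert space, a fixed-point equation assigns a deterministic uncertainty to each test point. Away from the interpolation peak, this value is asymptotically exact **if and only if** one number tends to zero: a normalized fourth moment of the inner product of two samples. Otherwise no deterministic formula is exact along the learning curve. The features need no moments, independent coordinates or concentration, and the ridge may be zero.

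One consequence is a necessary and sufficient fourth moment condition for the Marchenko–Pastur law. Another is the Gaussian formula for the test error of kernel ridge regression, with a ridge at least of the order of the kernel diagonal. It holds for every rotation invariant kernel on the sphere and every target, however slowly the dimension grows.

## 1 Introduction

The training error of an interpolating model does not reveal which of its predictions are reliable. For the minimum norm (MN) solution of linear regression, Bibas and Feder (2021) proposed to read reliability from the geometry of the test point $x$. Changing the predicted label by $r$ raises the squared norm of the solution by $r^2/\|x_\perp\|^2$, where $x_\perp$ is the component of $x$ orthogonal to the training set. They concluded that predictions can be trusted along the leading eigenvectors of the training data.

To turn this into a learning theory, one must know how large $\|x_\perp\|$ is after $N$ samples from a given population. For Gaussian features, a scalar equation in the covariance spectrum gives both this uncertainty and the test error. The equation is routinely applied to kernels and real data under a *Gaussian universality ansatz*. Its general proofs assume independent coordinates or concentration of quadratic forms. Medvedev et al. (2024), who rely on the ansatz, name its limits as an important open direction.

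We treat independent samples from an arbitrary distribution and obtain three groups of results.

- **A point-wise uncertainty for every distribution.** A fixed-point equation gives the uncertainty of a test point up to a constant factor in the sample size (Theorem 1).
- **A criterion for exactness.** The equation is exact when a two-sample statistic, the *coherence*, is small. The bound is non-asymptotic, has absolute constants and covers the MN solution (Theorem 2). Away from the interpolation peak, small coherence is also necessary (Theorem 3).
- **Universality of spectra and of the test error.** We characterize the isotropic unit vectors that obey the Marchenko–Pastur law (Corollary 1). For symmetric problems, small coherence gives the Gaussian test error formula for all labels (Theorem 4). On a high-dimensional sphere, all rotation invariant kernels have small coherence (Theorem 5).

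The main idea is to fix the test point and use concentration over the training set. The resulting variance is a fourth moment involving a random resolvent, and a tensor positivity argument removes the resolvent from it.

## 2 Related work

**Learning curves.** The Gaussian formula was derived heuristically for kernels by Sollich (1999), Canatar et al. (2021) and Simon et al. (2023). Hastie et al. (2022) and Cheng and Montanari (2024) prove it under independence or convex concentration. Dereziński et al. (2020) treat the expected projection for sub-Gaussian rows. Misiakiewicz and Saeed (2024) give a general theorem under concentration assumptions on the eigenfunctions. On the sphere, their result and that of Xiao et al. (2022) concern sample sizes polynomial in the dimension. Barzilai and Shamir (2024) use weaker assumptions and obtain upper bounds.

Our fixed-point equation is not new. It is a regularized form of the equation of Tyler (1987), and input-dependent equations of this kind arise in the replica analysis of Malzahn and Opper (2002). Our contribution is to determine when it is valid.

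**Random matrices.** Bai and Zhou (2008) derive the Marchenko–Pastur law from concentration of quadratic forms, and we use the same leave-one-out resolvent identity. Yaskov (2016) gives necessary and sufficient conditions, which are themselves concentration statements for quadratic forms. Kunisky (2023) proves related limit laws under entrywise conditions on projections. The tensor identity in Lemma 2 is the one behind the Welch bound, and its monotonicity is a form of the Schur product theorem.

**The pNML learner.** Fogel and Feder (2018) introduced this learner for supervised prediction. Bibas et al. (2019) computed its regret for under-parameterized regression. Bibas and Feder (2021) studied the over-parameterized case for a given training set. Our results describe how the same quantities depend on the population.

## 3 Notation and preliminaries

Let $x,x',x_1,x_2,\dots$ be independent with law $\mu$ on a separable real Hilbert space. The training inputs $\mathcal D_n$ are the rows of $X$, their labels form $Y$, and $\lambda\ge0$ is the ridge. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. Constants $C$ are absolute unless stated otherwise.

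**The uncertainty.** Define
$$d_n(x)=\lambda+\min_w\left\{\|x-X^\top w\|^2+\lambda\|w\|^2\right\}.\tag{1}$$
For $\lambda=0$ this is $\|x_\perp\|^2$. For $\lambda>0$, the pNML learner whose genie uses the fixed ridge $\lambda$ has regret $\log(d_n(x)/\lambda)$. In both cases $d_n$ is the predictive variance of Gaussian process regression.

The fitted vector is $\theta_n=X^\top(XX^\top+\lambda I)^{-1}Y$. Adding a sample $(x,y)$ increases
$$F=Y^\top(XX^\top+\lambda I)^{-1}Y\quad\text{by}\quad (y-x^\top\theta_n)^2/d_n(x).\tag{2}$$
At $\lambda=0$ this is the norm recursion of Bibas and Feder.

**Resolvents.** Let $A$ be a bounded positive operator with bounded inverse, let $U$ have rows $u_i$, and let $e_i\ge0$. Define $R=R(A,e)$ by
$$v^\top Rv=\min_w\Big\{\|A^{-1/2}(v-U^\top w)\|^2+\sum_i e_iw_i^2\Big\}.$$
It increases with $e$ and decreases when $A$ grows or samples are added. If all $e_i>0$, then $R=(A+\sum_i u_iu_i^\top/e_i)^{-1}$.

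Let $R_{-i}$ omit sample $i$, and put $\delta_i=e_i+u_i^\top R_{-i}u_i$. With the convention $0/0=0$,
$$R=R_{-i}-\frac{R_{-i}u_iu_i^\top R_{-i}}{\delta_i},\qquad \frac{Ru_i}{e_i}=\frac{R_{-i}u_i}{\delta_i}\quad(e_i>0).\tag{3}$$
When $G=(UA^{-1}U^\top+\operatorname{diag}e)^{-1}$ exists,
$$R=A^{-1}-A^{-1}U^\top GUA^{-1},\qquad G_{ii}=1/\delta_i.\tag{4}$$

## 4 The population uncertainty

Let $t>0$ be a real sample size. When $\lambda=0$, we consider only those $t$ for which every subspace of dimension at most $t$ has probability zero. This says that the model is over-parameterized. The *population uncertainty* $q_t$ is defined by
$$q_t(x)=\lambda+x^\top Q_tx,\qquad Q_t^{-1}=I+t\,\mathbb E\frac{xx^\top}{q_t(x)}.\tag{5}$$

**Lemma 1.** *Iterating (5) from $Q=I$ converges to a solution $Q_t$ with bounded inverse. The solution decreases with $t$.*

*Proof.* By induction, the iterates $Q^{(k)}$ have bounded inverses and decrease in both $k$ and $t$. Put $v_k=(Q^{(k)})^{1/2}x/\sqrt{q^{(k)}(x)}$, so that $\|v_k\|\le1$. Then
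$$t\,\mathbb Ev_kv_k^\top=(Q^{(k)})^{1/2}\big((Q^{(k+1)})^{-1}-I\big)(Q^{(k)})^{1/2}\succeq I-Q^{(k)}.$$
Hence $\operatorname{tr}(I-Q^{(k)})\le t$, and the iterates converge in norm to some $Q$ with $\operatorname{tr}(I-Q)\le t$.

The kernel of $Q$ has dimension at most $t$, so $\lambda+x^\top Qx>0$ almost surely. Thus $v_k\to v$, where $v\perp\ker Q$ and $t\,\mathbb Evv^\top\succeq I-Q$. This forces $\ker Q=0$. Since $I-Q$ is compact, $Q$ has a bounded inverse, and we may pass to the limit in (5). ∎

Fix $t$, drop it from the notation, and define
$$u=\frac{Q^{1/2}x}{\sqrt{q(x)}},\qquad \epsilon=\frac{\lambda}{q(x)},\qquad H=I-Q.$$
Equations (1) and (5) become
$$\epsilon+\|u\|^2=1,\qquad t\,\mathbb Euu^\top=H\preceq I,\qquad \frac{d_n(x)}{q(x)}=\epsilon+u^\top R(Q,\epsilon)u.\tag{6}$$

**Theorem 1.** *For every $\mu$, $\lambda$, $n$ and $t$,*
$$\mathbb E\Big(1-\frac{d_n}{q_t}\Big)_+\le\frac nt,\qquad \mathbb E\Big(1-\frac{q_t}{d_n}\Big)_+\le2\sqrt{\frac t{n+1}}.$$

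*Proof.* Let $P$ project onto the span of $u_1,\dots,u_n$. Since $Q\preceq I$, we have $R(Q,\epsilon)\succeq I-P$. Hence $1-d_n/q\le u^\top Pu$, whose expectation is $\mathbb E\operatorname{tr}(PH)/t\le n/t$. Appendix A proves the second bound. ∎

For a large constant $L$, the uncertainty after $N$ samples therefore lies between $0.99\,q_{LN}(x)$ and $1.01\,q_{N/L}(x)$ with high probability. The constant is the same for all distributions.

**The Gaussian formula as a special case.** Call $\mu$ *balanced* if $\Sigma=\mathbb Exx^\top$ exists and $x^\top f(\Sigma)x$ is almost surely constant for every bounded $f$. Then every iterate of (5) has constant $q$. If $\sigma_k$ are the eigenvalues of $\Sigma$, we obtain
$$q_t=t\kappa,\qquad \frac\lambda\kappa+\sum_k\frac{\sigma_k}{\sigma_k+\kappa}=t,\qquad u^\top u'=x^\top(t\Sigma+q_tI)^{-1}x'.\tag{7}$$
Differentiation gives
$$\frac{\partial\kappa}{\partial\lambda}=\frac{\mathcal E_t}t,\qquad \frac{\partial\kappa}{\partial t}=-\frac{\mathcal E_t\kappa}t,\qquad\text{where}\quad \mathcal E_t=\Big(1-\frac1t\sum_k\frac{\sigma_k^2}{(\sigma_k+\kappa)^2}\Big)^{-1}\le\frac{q_t}\lambda.\tag{8}$$
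The number $\mathcal E_t$ is the familiar overfitting coefficient.

## 5 When the population uncertainty is exact

### 5.1 Formal problem definition

We ask when $d_n(x)/q_n(x)$ tends to one in probability, over the training set and the test point. Define the *coherence*
$$\iota_t=t\,\mathbb E(u^\top u')^4=t\,\mathbb E\frac{(x^\top Q_tx')^4}{q_t(x)^2q_t(x')^2}.$$
By (6), $t\,\mathbb E_{x'}(u^\top u')^2\le1$, so $0\le\iota_t\le1$. Small coherence means that a typical test point is unlikely to be strongly correlated, after whitening, with any one of $t$ samples.

For asymptotic statements, the space, $\mu$ and $\lambda$ may all change as $N\to\infty$. Such a sequence is *regular* if there are constants $a\ge0$ and $b>1$ with
$$q_s\le(t/s)^a\,q_t\quad\text{almost surely, for }0<s\le t\le bN.\tag{9}$$
In the balanced case, (8) shows that this means $\mathcal E_t\le a+1$. Regularity thus keeps the problem away from the double descent peak.

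### 5.2 Small coherence is sufficient

**Lemma 2.** *Let $v,v'$ be independent copies of a bounded random vector. For positive semidefinite operators $R_1,\dots,R_4$, the quantity $\mathbb E\prod_{k=1}^4v^\top R_kv'$ is nondecreasing in each $R_k$.*

*Proof.* It equals $\langle m,(R_1\otimes R_2\otimes R_3\otimes R_4)m\rangle$ with $m=\mathbb Ev^{\otimes4}$. Tensor products of positive semidefinite operators are positive semidefinite. ∎

The next lemma treats well-conditioned problems.

**Lemma 3.** *Suppose that $A+n\,\mathbb Euu^\top=I$ and $e(x)+\|u\|^2=1$, with $A\succeq\beta I$ and $e\ge\beta>0$. Let $R=R(A,e)$ be built from $n-1$ samples. Put $\delta=e+u^\top Ru$ and $J=n\,\mathbb E(u^\top u')^4$. Then*
$$\|\delta-1\|_2\le2\beta^{-10}\big(\sqrt J+n^{-1/2}\big).$$

*Proof.* We have $R_{-i}\preceq I/\beta$ and $\beta\le\delta\le1/\beta$. Let $\bar\delta(x)=\mathbb E_{\mathcal D}\,\delta(x)$. The Efron–Stein inequality, (3) and Lemma 2 give
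$$\mathbb E(\delta-\bar\delta)^2\le\sum_i\mathbb E\frac{(u^\top R_{-i}u_i)^4}{\delta_i^2}\le\beta^{-6}J.\tag{10}$$
Appendix B shows that $\bar\delta$ approximately solves the fixed-point equation, and deduces $\|\bar\delta-1\|_2\le\beta^{-10}(\sqrt J+n^{-1/2})$. ∎

**Theorem 2.** *For every $\mu$, every $\lambda\ge0$ and every $\gamma\ge(\iota_t+1/t)^{1/42}$,*
$$\mathbb E\Big(1-\frac{d_n}{q_t}\Big)_+\le C\gamma\quad\text{if }n\le(1-\gamma)t,\qquad\quad \mathbb E\Big(1-\frac{q_t}{d_n}\Big)_+\le C\gamma\quad\text{if }n\ge(1+\gamma)t.$$

*Proof.* Replace $Q$ by $Q+\eta H$ and $\epsilon$ by $\epsilon+\zeta$. At sample size $(1-\eta)(1+\zeta)t$, Lemma 3 applies. The two changes move the uncertainty in opposite directions. For each bound, monotonicity removes one change and a trace inequality removes the other. Appendix C carries this out. ∎

Theorem 2 does not assume regularity and involves no condition number. We have not optimized the exponent.

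### 5.3 Small coherence is necessary

**Lemma 4.** *Let $\mathcal D$ contain a Poisson number of samples with mean $m$. Put $\delta=d_{\mathcal D}/q_N$, $\phi(s)=s/(1+s)$ and $V=\mathbb E_x\operatorname{Var}_{\mathcal D}\phi(\delta(x))$. For every $T\ge1$,*
$$\iota_N\le128\,T^6\frac NmV+16\frac mN+4\,\mathbb P(\delta>T).$$

*Proof.* The variance of a Poisson functional $f$ is at least its first chaos term (Last and Penrose, 2017, Chapter 18):
$$\operatorname{Var}f\ge m\,\mathbb E_{x'}\big(\mathbb E_{\mathcal D}[f(\mathcal D+x')-f(\mathcal D)]\big)^2.$$
Use (6) with $t=N$, and let $\chi_{\mathcal D}(x)=\mathbf 1\{\delta(x)\le T\}$. By (3), adding $x'$ lowers $\phi(\delta(x))$ by at least
$$(u^\top R_{\mathcal D}u')^2\,\chi_{\mathcal D}(x)\chi_{\mathcal D}(x')/(4T^3).$$
Take an independent copy $\mathcal D'$. Put $v=u\,\chi_{\mathcal D}(x)\chi_{\mathcal D'}(x)$, and let $P$ project onto the span of the vectors $u_i$ from both sets. Both resolvents dominate $I-P$. Lemma 2, applied given the two sets, yields
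$$\frac{16T^6V}m\ge\mathbb E(v^\top R_{\mathcal D}v')^2(v^\top R_{\mathcal D'}v')^2\ge\mathbb E\big(v^\top(I-P)v'\big)^4.$$
Also,
$$N\,\mathbb E(v^\top Pv')^4\le N\,\mathbb E(u^\top Pu')^2=\mathbb E\operatorname{tr}(PHPH)/N\le2m/N.$$
Since $N\,\mathbb E_{x'}(u^\top u')^4\le1$, we have $\iota_N\le N\,\mathbb E(v^\top v')^4+4\,\mathbb P(\delta>T)$. The inequality $(s+s')^4\le8s^4+8s'^4$ finishes the proof. ∎

**Theorem 3.** *For a regular sequence of problems, with $\lambda=0$ allowed, the following are equivalent.*

1. *$\iota_N\to0$.*
2. *Whenever $n/N$ has a limit in $(0,1]$, $d_n(x)/q_n(x)\to1$ in probability.*
3. *Whenever $n/N$ has a limit in $(0,1]$, there are deterministic functions $p_N>0$ with $d_n(x)/p_N(x)\to1$ in probability.*

*Proof.* **1 implies 2.** For $s\le N$, equations (5) and (9) give $Q_s\preceq(N/s)^{a+1}Q_N$. Since $q_s\ge q_N$, Lemma 2 gives $\iota_s\le(N/s)^{4a+3}\iota_N$. For $N\le s\le bN$, we have $Q_s\preceq Q_N$ and $q_s\ge b^{-a}q_N$, so $\iota_s\le b^{4a+1}\iota_N$.

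Fix a small $\gamma$ and apply Theorem 2 at $t=n/(1\pm\gamma)$. By (9), $q_t/q_n=1+O_a(\gamma)$. Let $N\to\infty$ and then $\gamma\to0$.

**2 implies 3.** Take $p_N=q_n$.

**3 implies 1.** Fix $\nu\in(0,1/2)$ and an integer $L$. Take nested training sets of sizes $n_j=\lfloor\nu(1+j/L)N\rfloor$ for $0\le j\le L$. The variables $\phi_j=\phi(d_{n_j}/q_N)$ decrease in $j$ and lie in $[0,1]$. Hence $\mathbb E(\phi_j-\phi_{j+1})\le1/L$ for some $j$.

Use Lemma 4 with $m=(n_j+n_{j+1})/2$. The Poisson size lies in $[n_j,n_{j+1}]$ with probability tending to one. By statement 3, $\phi_j$ is within $o(1)$ in $L^1$ of a function of $x$ alone. Therefore $V\le1/L+o(1)$.

Take $T=2\nu^{-3a}$. By (9) and Theorem 1,
$$\mathbb P(\delta>T)\le\mathbb P(d_{n_0}>2q_{\nu^3N})+o(1)\le4\nu+o(1).$$
Thus $\limsup\iota_N\le128T^6/(\nu L)+48\nu$. Let $L\to\infty$ and then $\nu\to0$. ∎

Three comments help to interpret the criterion.

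1. Let $(\tilde\sigma_k,v_k)$ be the eigenpairs of the reweighted correlation matrix $\mathbb E[xx^\top/q_N(x)]$. Then
$$q_N(x)=\lambda+\sum_k\frac{(x^\top v_k)^2}{1+N\tilde\sigma_k}.$$
This is the population form of the leading-eigenvector principle of Bibas and Feder.

2. The covariance does not decide exactness. Take $N=M$ and $\lambda=1$. A uniform unit vector in $\mathbb R^M$ has coherence $O(1/M)$. A uniform coordinate vector has the same $\Sigma$ and the same $q_N$, but its coherence is bounded away from zero.

3. The condition is weak. Suppose that $\|x\|^2\le\Lambda\lambda$ and $\mathbb E(v^\top x)^4\le L(\mathbb E(v^\top x)^2)^2$ for all $v$. Then (6) gives $\iota_N\le(1+\Lambda)^2L/N$. A kurtosis of $o(N)$ therefore suffices.

## 6 Applications

### 6.1 The Marchenko–Pastur law

**Corollary 1.** *For each $M$, let $x\in\mathbb R^M$ satisfy $\|x\|=1$ and $\mathbb Exx^\top=I/M$. The spectral distribution of the $N\times N$ matrix $XX^\top$ converges in probability to the Marchenko–Pastur law, for every limiting ratio $N/M\in(0,\infty)$, if and only if*
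$$M\,\mathbb E(x^\top x')^4\to0.$$

*Proof.* Fix $\lambda>0$. The distribution is balanced and $\lambda\le q_t\le\lambda+1$, so the sequence is regular by (8). By (7), $\iota_N$ is comparable to $M\,\mathbb E(x^\top x')^4$, and
$$q_n=\lambda+1-\frac nM\Big(1-\frac\lambda{q_n}\Big).$$
This identifies $1/q_n$ as the Marchenko–Pastur Stieltjes transform at $-\lambda$. For $n$ samples, (4) gives
$$\frac1n\mathbb E\operatorname{tr}(XX^\top+\lambda I)^{-1}=\mathbb E\frac1{d_{n-1}},\qquad \mathbb Ed_n=\lambda+1-\frac nM\Big(1-\mathbb E\frac\lambda{d_{n-1}}\Big).$$
The normalized trace concentrates, because replacing one row changes it by $O(1/n)$. Theorem 3 therefore gives sufficiency.

Conversely, the law gives $\mathbb E[1/d_n]-1/q_n\to0$, and then the last identity gives $\mathbb Ed_n-q_n\to0$. Hence $\mathbb E[d_n/q_n+q_n/d_n-2]\to0$. This implies statement 2 of Theorem 3. ∎

### 6.2 The test error for arbitrary labels

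Call $\mu$ *symmetric* if a group of linear isometries preserves it and acts transitively on its support. These isometries commute with $\Sigma$, so $\mu$ is balanced. The labels need not share the symmetry or follow any model.

**Theorem 4.** *Let the pairs $(x_i,y_i)$ be independent copies of $(x,y)$, with $\mu$ symmetric and $\mathbb Ey^2\le1$. Suppose that $\|x\|^2\le\Lambda\lambda$ for a constant $\Lambda$, and that $\iota_N\to0$. With $\kappa$ from (7) at $t=N$, put $\bar\theta=(\Sigma+\kappa I)^{-1}\mathbb E[xy]$. Then*
$$\mathbb E(y-x^\top\theta_N)^2=\mathcal E_N\,\mathbb E(y-x^\top\bar\theta)^2+o(1).\tag{11}$$

*Proof.* Theorem 3 determines the expectation of the quantity $F$ in (2). Its derivatives in $\lambda$ and in the sample size are test errors weighted by powers of $1/d$. Hypercontractivity for monotone events removes the weights. The four steps are in Appendix D. ∎

The right side of (11) is the test error predicted by the Gaussian universality ansatz.

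### 6.3 Kernels on the sphere

Let $\xi$ be uniform on the unit sphere of $\mathbb R^p$, with $p\ge3$. Let $x$ be its feature vector under a continuous positive semidefinite kernel $k(\xi^\top\xi')$. This distribution is symmetric.

**Theorem 5.** *For every such kernel, every ridge and every $N$,*
$$\iota_N\le\frac{C\log p}p+\frac2{N^2}.$$

*Proof.* Positive definiteness forces a large correlation at inner product $\rho$ to persist at $\rho^2$. In high dimension the latter value is far more likely, while the total squared correlation is at most $1/N$. Appendix E gives the estimate. ∎

Consequently, (11) holds whenever $p,N\to\infty$ and $k(1)/\lambda$ stays bounded. No relation between $p$ and $N$ is required. The kernel, its bandwidth and the target may change arbitrarily with $N$. Theorem 2 gives the uncertainty in the same generality, and also for the MN solution.

The growth of $p$ is needed for the point-wise formula. Fix $p$, take $\lambda=0$, and let the kernel eigenvalue in degree $j$ be of order $(1+j)^{-s}$ with $s>p-1$. Then $\kappa\asymp N^{-s/(p-1)}$ and $\mathcal E_t$ is bounded.

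In the notation of Appendix E, nine tenths of the weights $a_j$ lie in degrees $O(N^{1/(p-1)})$. Since $P_j(\cos\vartheta)\ge1-j^2\vartheta^2/2$, we get $u^\top u'\ge1/2$ on a cap of measure of order $1/N$. The coherence is thus bounded away from zero, and statement 3 of Theorem 3 fails.

## 7 Conclusion

One fixed-point equation describes the point-wise uncertainty of the MN solution and of ridge regression for every feature distribution, up to a constant factor in the sample size. For regular problems, a fourth moment of two samples decides whether the description is exact.

Theorems 1–3 allow any distribution and zero ridge. The test error formula is proved only for symmetric inputs and a ridge at least of the order of the kernel diagonal. Removing these two restrictions, and finding the best exponent in Theorem 2, remain open.

## References

- Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statistica Sinica* 18.
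- Barzilai, D. and Shamir, O. (2024). Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
- Bibas, K. and Feder, M. (2021). Distribution free uncertainty for the minimum norm solution of over-parameterized linear regression. arXiv:2102.07181.
- Bibas, K., Fogel, Y. and Feder, M. (2019). A new look at an old problem: a universal learning approach to linear regression. *ISIT*.
- Canatar, A., Bordelon, B. and Pehlevan, C. (2021). Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nature Communications* 12.
- Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Annals of Statistics* 52.
- Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*.
- Fogel, Y. and Feder, M. (2018). Universal supervised learning for individual data. Preprint.
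- Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics* 50.
- Kunisky, D. (2023). Generic MANOVA limit theorems for products of projections. Preprint.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Malzahn, D. and Opper, M. (2002). A variational approach to learning curves. *NIPS 14*.
- Medvedev, M., Vardi, G. and Srebro, N. (2024). Overfitting behaviour of Gaussian kernel ridgeless regression: varying bandwidth or dimensionality. arXiv:2409.03891.
- Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. Preprint.
- Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique* 360.
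- Nourdin, I., Peccati, G. and Yang, X. (2020). Restricted hypercontractivity on the Poisson space. *Proceedings of the AMS* 148.
- Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Mathematical Journal* 9.
- Simon, J., Dickens, M., Karkada, D. and DeWeese, M. (2023). The eigenlearning framework. *TMLR*.
- Sollich, P. (1999). Learning curves for Gaussian processes. *NIPS 11*.
- Tyler, D. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics* 15.
- Xiao, L., Hu, H., Misiakiewicz, T., Lu, Y. and Pennington, J. (2022). Precise learning curves and higher-order scalings for dot-product kernel regression. *NeurIPS*.
- Yaskov, P. (2016). Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electronic Communications in Probability* 21.

## A The upper bound for every distribution (Theorem 1)

We use exchangeability and operator convexity, as in Mourtada and Rosasco (2022). Put $\tau=(n+1)/t$. The bound is trivial unless $\tau\ge1$. Define
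$$S=\frac1\tau\sum_{i\le n+1}u_iu_i^\top,\qquad W=Q+S=I+\Delta.$$
Then $\mathbb ES=H$ and $\mathbb E\|\Delta\|_F^2\le t/\tau$.

Let $\delta_i$ be the ratio $d/q$ at $x_i$ given the other $n$ samples, and let $\ell_i=u_i^\top W^{-1}u_i$. Raising the training values $\epsilon_j$ to $\tau$ and using (3) gives
$$\delta_i\le\epsilon_i+\frac{\ell_i}{1-\ell_i/\tau},\qquad\text{so}\qquad\frac1{\delta_i}\ge\frac1{\epsilon_i+\ell_i}-\frac1\tau.$$
Now $1-1/s\le s-1$ for $s>0$, and $\epsilon_i+\ell_i-1=u_i^\top(W^{-1}-I)u_i$. Therefore
$$(1-1/\delta_i)_+\le1/\tau+u_i^\top W^{-1/2}|\Delta|W^{-1/2}u_i.$$
The average of the last term over $i$ is $\operatorname{tr}(B|\Delta|)/t$, where $B=W^{-1/2}SW^{-1/2}\preceq I$. The map $S\mapsto\operatorname{tr}S(Q+S)^{-1}$ is concave, so
$$\mathbb E\|B\|_F^2\le\mathbb E\operatorname{tr}B\le\operatorname{tr}H\le t.$$
By Cauchy–Schwarz, $\mathbb E(1-q/d_n)_+\le\tau^{-1}+\tau^{-1/2}\le2\tau^{-1/2}$. ∎

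## B Stability of the fixed point (Lemma 3)

For a function $f$ of $x$, let $\Phi(f)=n\,\mathbb E_x[f\,uu^\top]$. Since $n\,\mathbb E_{x'}(u^\top u')^2\le1$,
$$\|\Phi(f)\|_F^2=n^2\,\mathbb E[f(x)f(x')(u^\top u')^2]\le n\|f\|_2^2.$$
By duality, $\|u^\top Tu\|_2\le\|T\|_F/\sqrt n$ for every Hilbert–Schmidt operator $T$.

Put $\omega=\sqrt J+n^{-1/2}$, $\bar R=\mathbb ER$ and $f=1-1/\bar\delta$. Define
$$B=I-\Phi(f)=A+\Phi(1/\bar\delta)\succeq\beta I.$$
Let $R_+$ be the resolvent with an $n$-th sample added. Take expectations in $I=R_+(A+\sum_{i\le n}u_iu_i^\top/e_i)$ and use (3). This gives
$$I-\bar RB=\mathbb E[R_+-R]\,A+\mathbb E_{\mathcal D}\big[R\,\Phi(1/\delta-1/\bar\delta)\big].$$
The operator $R-R_+$ has rank at most one and norm at most $1/\beta$. By (10), $\|1/\delta-1/\bar\delta\|_2\le\beta^{-5}\sqrt J$. Hence $\|I-\bar RB\|_F\le\beta^{-6}\sqrt n\,\omega$ and $\|\bar R-B^{-1}\|_F\le\beta^{-7}\sqrt n\,\omega$. It follows that
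$$\bar\delta-1=u^\top(B^{-1}-I)u+h(x),\qquad\|h\|_2\le\beta^{-7}\omega.$$

Let $\psi(s)=s^2/(1-s)$, which is convex for $s<1$ and vanishes at zero. Multiply the last identity by $f$ and take expectations:
$$\mathbb E\psi(f)=\frac1n\operatorname{tr}\psi(\Phi(f))+\mathbb E[fh].$$
For a unit eigenvector $v$ of $\Phi(f)$, the measure $n(u^\top v)^2d\mu$ has mass at most one. Jensen's inequality gives $\psi(v^\top\Phi(f)v)\le n\,\mathbb E[\psi(f)(u^\top v)^2]$. Summing over an eigenbasis,
$$\frac1n\operatorname{tr}\psi(\Phi(f))\le\mathbb E[\psi(f)(1-e)].$$
Thus $\mathbb E[e\,\psi(f)]\le\|f\|_2\|h\|_2$. Since $e\,\psi(f)=e\bar\delta f^2\ge\beta^2f^2$, we get $\|f\|_2\le\beta^{-9}\omega$. Finally, $\|\bar\delta-1\|_2=\|\bar\delta f\|_2\le\beta^{-10}\omega$. ∎

## C Removing the regularization (Theorem 2)

We may assume $\gamma\le1/4$. Suppose that $\eta,\zeta\in[\gamma^2,2\gamma]$ and that $m=(1-\eta)(1+\zeta)t$ is an integer. On $m-1$ samples define
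$$A=Q+\eta H,\qquad R_{\eta,\zeta}=R(A,\epsilon+\zeta),\qquad\delta_{\eta,\zeta}=\epsilon+\zeta+u^\top R_{\eta,\zeta}u.$$
A zero subscript means that the corresponding change is omitted, on the same samples.

Apply Lemma 3 with sample size $m$ to $u/\sqrt{1+\zeta}$ and $e=(\epsilon+\zeta)/(1+\zeta)$. Its hypotheses follow from (6), with $\beta=\gamma^2/2$ and $J\le\iota_t$. Since $\sqrt J+m^{-1/2}\le3\gamma^{21}$, we obtain
$$\|\delta_{\eta,\zeta}-1\|_2\le C\gamma.\tag{12}$$

**The case $n\ge(1+\gamma)t$.** Choose $m=\lceil(1+\gamma)t\rceil$ and $\eta=\gamma^2$. These determine $\zeta\in[\gamma,2\gamma]$. By monotonicity, $d_n/q\le\delta_{0,\zeta}$ and $\delta_{\eta,\zeta}\le\delta_{0,\zeta}$.

Let $S=\sum_{i\le m}u_iu_i^\top/(\epsilon_i+\zeta)$. The map $S\mapsto\operatorname{tr}S(Q+S)^{-1}$ is increasing, so
$$\operatorname{tr}S(Q+S)^{-1}-\operatorname{tr}S(A+S)^{-1}\le\eta\operatorname{tr}H(A+S)^{-1}\le\eta\operatorname{tr}HR_{\eta,\zeta}.$$
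By (3), each trace on the left has the form $\sum_i(1-(\epsilon_i+\zeta)/\delta_i)$. Taking expectations,
$$m\,\mathbb E\Big[(\epsilon+\zeta)\Big(\frac1{\delta_{\eta,\zeta}}-\frac1{\delta_{0,\zeta}}\Big)\Big]\le\eta t\,\mathbb E\delta_{\eta,\zeta}\le C\eta t.$$
Together with (12), this gives
$$\mathbb E(1-q/d_n)_+\le\mathbb E(\delta_{\eta,\zeta}-1)_++C\eta/\zeta\le C\gamma.$$

**The case $n\le(1-\gamma)t$.** Choose $m=\lfloor(1-\gamma)t\rfloor+1$ and $\zeta=\gamma^2$. These determine $\eta\in[\gamma/2,2\gamma]$. By monotonicity, $d_n/q\ge\delta_{\eta,0}$ and $R_{\eta,0}\preceq R_{\eta,\zeta}$.

Let $K=UA^{-1}U^\top$ and $W=K+\operatorname{diag}\epsilon$. The matrix $W$ is invertible almost surely, because either $\lambda>0$ or the $m-1\le t$ samples are linearly independent. From $\eta H\preceq A$, equation (4) and $K\preceq W$,
$$\eta\operatorname{tr}H(R_{\eta,\zeta}-R_{\eta,0})\le\operatorname{tr}K\big[W^{-1}-(W+\zeta I)^{-1}\big]\le\zeta\operatorname{tr}(W+\zeta I)^{-1}.$$
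By (4) and monotonicity in the samples, the last trace has expectation at most $t\,\mathbb E[1/\delta_{\eta,\zeta}]$. By (12),
$$\mathbb E[1/\delta_{\eta,\zeta}]\le2+\zeta^{-1}\mathbb P(\delta_{\eta,\zeta}<1/2)\le C.$$
Hence $\mathbb E(\delta_{\eta,\zeta}-\delta_{\eta,0})\le\zeta+C\zeta/\eta\le C\gamma$. Another use of (12) gives $\mathbb E(1-d_n/q)_+\le C\gamma$. ∎

## D The test error (Theorem 4)

Rescale so that $\lambda=1$. Constants here may depend on $\Lambda$. Both $d$ and $q$ lie in $[1,1+\Lambda]$.

Put $r_n=y-x^\top\theta_n$ and $z_n=r_n/d_n$. The entries of $\alpha=(XX^\top+\lambda I)^{-1}Y$ are the leave-one-out values of $z$. Since $\|\alpha\|\le\|Y\|/\lambda$, both $\mathbb Ez_n^2$ and $\mathbb Er_n^2$ are bounded.

**Step 1: dependence on the sample size.** We show that, for nested samples with $m<n$,
$$\mathbb E(r_n-r_m)^2\le C\,\frac{n-m}{m+1}.\tag{13}$$
Let $\alpha$ be computed on $n+1$ samples. Let $\alpha'$ be computed on the first $m+1$ and padded with zeros. Then
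$$\|\alpha-\alpha'\|^2\le(\alpha-\alpha')^\top(XX^\top+I)(\alpha-\alpha')=F_{n+1}-F_{m+1}.$$
By (2), the right side has expectation at most $C(n-m)$. Exchangeability gives $\mathbb E(z_n-z_m)^2\le C(n-m)/(m+1)$.

Now fix the test pair and $n$ samples, and delete a uniformly random set $T$ of $n-m$ samples. Let $w$ be the minimizer in (1), and let $w_T$ keep only its entries in $T$. Using $w-w_T$ in (1) gives
$$0\le d_m-d_n\le w_T^\top(XX^\top+I)w_T.$$
We have $w^\top(XX^\top+I)w\le\Lambda$, and the diagonal of $XX^\top$ is bounded. The average of the right side over $T$ is therefore at most $C(n-m)/n$. The value $z_n$ does not depend on $T$. So (13) follows from $r_m-r_n=d_m(z_m-z_n)+(d_m-d_n)z_n$.

By (13), we may replace the sample size $N$ by a Poisson size with mean $N$. From here on, subscripts denote Poisson means. For nested Poisson samples, (13) gives
$$\mathbb E(r_N-r_t)^2\le C(N-t)/t.\tag{14}$$

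**Step 2: the expected norm.** Let the mean $t$ range over $[N/2,N]$ and the ridge over $[1/2,1]$. By (7) and Lemma 2, all these problems have coherence at most $C\iota_N$. They are regular by (8). Theorem 3 and boundedness give $\|1-d/q\|_2\to0$.

For each such problem put $\bar r=y-x^\top\bar\theta$ and
$$\bar F=\min_\theta\big\{\|\theta\|^2+\mathbb E(y-x^\top\theta)^2/\kappa\big\}.$$
Optimality gives $\bar\theta=t\,\mathbb E[x\bar r]/q$, $\bar F=t\,\mathbb E[y\bar r]/q$ and $\|\bar r\|_2\le1$.

Since $F=\sum_iy_i\alpha_i$ and $\theta=\sum_ix_i\alpha_i$, Mecke's formula gives $\mathbb EF=t\,\mathbb E[yz]$ and $\mathbb E\theta=t\,\mathbb E[xz]$. Substitute $y=\bar r+x^\top\bar\theta$ in $\mathbb EF$, and $y=r+x^\top\theta$ in $\bar F$. The terms $\bar\theta^\top\mathbb E\theta$ cancel, leaving
$$(\mathbb EF-\bar F)/t=\mathbb E[\bar r\,z\,(1-d/q)].$$
By symmetry, the law of $d(x)$ does not depend on $x$. The right side is therefore at most $\|z\|_2\|\bar r\|_2\|1-d/q\|_2=o(1)$ in absolute value.

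**Step 3: two derivatives.** Let $\mathcal R=\mathcal E_t\,\mathbb E\bar r^2$. Mecke's formula, (2) and (8) give
$$-\partial_\lambda\mathbb EF=t\,\mathbb Ez^2,\qquad\partial_t\mathbb EF=\mathbb E[r^2/d],\qquad-\partial_\lambda\bar F=t\mathcal R/q^2,\qquad\partial_t\bar F=\mathcal R/q.$$
Both $q$ and $\mathcal R$ are Lipschitz in $(t/N,\lambda)$. Indeed, $\mathcal E_t$ is bounded, so $\log\kappa$ is Lipschitz by (8). The logarithms of $\mathbb E\bar r^2$ and of the sum in (8) are $2$-Lipschitz in $\log\kappa$.

The function $F$ is convex in $\lambda$, so $-\partial_\lambda\mathbb EF$ at $\lambda=1$ is at most its average over $[1-h,1]$. For $t\in[(1-h)N,N]$, equation (14) and $d_N\le d_t$ give
$$\mathbb E[r_N^2/d_N]\ge\mathbb E[r_t^2/d_t]-C\sqrt h.$$
Average this over $t$. Apply Step 2 to both averages, and let $h\to0$ after $N\to\infty$. At $t=N$ and $\lambda=1$ we obtain
$$q^2\,\mathbb Ez^2\le\mathcal R+o(1),\qquad q\,\mathbb E[z^2d]\ge\mathcal R-o(1).\tag{15}$$

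**Step 4: removing the weights.** Let $P_s$ be the Ornstein–Uhlenbeck semigroup of the Poisson sample. It keeps each point with probability $e^{-s}$ and adds an independent Poisson sample of mean $(1-e^{-s})N$. It is self-adjoint and preserves the class of nonnegative *decreasing* functionals, those that cannot grow when a point is added. For such functionals, Nourdin et al. (2020) prove
$$\|P_sf\|_{1+e^s}\le\|f\|_2.$$

Fix $h>0$, $s\in(0,1]$ and the test pair. The event $B=\{d(x)>q+h\}$ is decreasing. Its probability does not depend on $x$ and tends to zero. Put
$$L=\mathbf 1_BP_s\mathbf 1_B,\qquad\pi=\mathbb P(B)^{1/2-1/(1+e^s)}.$$
By Hölder's inequality, $\|Lf\|_2\le\pi\|f\|_2$ for nonnegative decreasing $f$. Since $L$ preserves this class, $\|L^k1\|_2\le\pi^k$.

Positivity now gives $\|L^kf\|_2\le\pi^k\|f\|_\infty$ for every bounded $f$. Bounded functions are dense and $L$ is self-adjoint, so the spectral theorem gives $\|L\|\le\pi$. Equivalently, $\|\mathbf 1_BP_{s/2}\|\le\sqrt\pi$ on all of $L^2$.

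The original and resampled sets both contain the thinned set. Hence (14) gives $\|r-P_{s/2}r\|_2\le C\sqrt s$, where the norm now includes the test pair. Therefore
$$\|r\mathbf 1_B\|_2\le C\sqrt s+C\sqrt\pi.$$
Letting $N\to\infty$, then $s\to0$ and $h\to0$, we get $\mathbb E[z^2(d-q)_+]\to0$.

By (15), $\mathbb E[z^2(d-q)]\ge-o(1)$. Hence $\mathbb E[z^2|d-q|]\to0$. Both left sides in (15) thus equal $\mathbb E[z^2d^2]+o(1)=\mathbb Er^2+o(1)$, which proves (11). ∎

## E The coherence on the sphere (Theorem 5)

Since $\iota_N\le1$, we may assume that $p$ is large. Write $u^\top u'=g(\rho)$ with $\rho=\xi^\top\xi'$. By (6),
$$g(1)\le1,\qquad N\,\mathbb Eg^2\le1,\qquad\mathbb Eg=\|\mathbb Eu\|^2\le1/N.$$

By Schoenberg (1942), $g=\sum_ja_jP_j$ with $a_j\ge0$, where the $P_j$ are the Gegenbauer polynomials normalized by $P_j(1)=1$. Laplace's formula states that
$$P_j(\rho)=\mathbb E\big(\rho+i\sqrt{1-\rho^2}\,Z\big)^j,$$
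where $Z$ is one coordinate of a uniform unit vector in $\mathbb R^{p-1}$. Thus $|P_j(\rho)|\le\sqrt{\rho^2+1/(p-1)}$ for $j\ge1$. Since $a_0=\mathbb Eg$ and $\sum_ja_j\le1$,
$$g(\rho)^2\le2/N^2+2\rho^2+2/(p-1).\tag{16}$$

Take an orthonormal basis $b_0,\dots,b_{p-1}$ and the points $\xi_i=\rho b_0+\sqrt{1-\rho^2}\,b_i$ for $1\le i\le p-1$. Their pairwise inner products equal $\rho^2$. If $\bar u$ is the average of the vectors $u(\xi_i)$, then
$$g(\rho)^2=\big(u(b_0)^\top\bar u\big)^2\le\|\bar u\|^2\le1/(p-1)+|g(\rho^2)|.\tag{17}$$

Put $s_0=8\log p/p$ and $\tau=2/N^2+2s_0+2/(p-1)$. The region $g^2\le\tau$ contributes at most $\tau$ to $\iota_N$. On its complement, (16) gives $\rho^2>s_0$, and (17) gives $g(\rho)^4\le4g(\rho^2)^2$.

The density $f$ of $\rho$ is proportional to $(1-\rho^2)^{(p-3)/2}$. After the substitution $s=\rho^2$, the complement contributes at most
$$4N\int_{s_0}^1g(s)^2\,\frac{(1+s)^{-(p-3)/2}}{\sqrt s}\,f(s)\,ds\le\frac{4(1+s_0)^{-(p-3)/2}}{\sqrt{s_0}}\le\frac Cp.$$
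Adding the two contributions proves the theorem. ∎
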